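# Safe and effective combination of randomized quadrature rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Owen and Zhou showed that a mixture of importance samplers, with suitable control variates, is never much worse than its best component. We prove such a guarantee for any finite list of unbiased quadrature rules with nonnegative weights, provided that each can be simulated conditionally on containing a given node. Examples include antithetic sampling, shifted lattices and scrambled nets, each with its own importance density, and particle filters. The integrand need only be integrable, and may take both signs. Given a bound $\bar L\ge\int|f|$ and a large enough budget of $n$ calls to the rules in fixed proportions, our estimate is exactly unbiased and uses $(1+O(\varepsilon))n$ calls on average. Its variance is at most $1+O(\varepsilon)$ times that of the best linear combination of the rules, plus $O(\bar L^2/n^2)$. The implied constants depend only on $\varepsilon$ and the proportions. No knowledge of the variances is needed, and some may be infinite. The method follows alternating paths between the positive and negative parts of the integrand. We show that no such guarantee is possible when the nodes are chosen independently of the integrand, and that the order $n^{-2}$ is optimal among methods that know the rules only by calling them.

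KEY WORDS: antithetic sampling, involution principle, multiple importance sampling, positivisation, quasi-Monte Carlo, variance reduction

## 1 Introduction

One often has several unbiased ways to estimate an integral $I=\int f\,d\mu$, and no way to tell which suits $f$. Owen & Zhou (1998) addressed this for importance samplers with independent points. Their Theorem 1 shows that mixture sampling with ideal control variate coefficients is at least as accurate as any one component run on its share of the budget. The proof uses the fact that an importance sampler is exact only for multiples of one known function, which can serve as a control variate.

Other methods lack this structure. Antithetic sampling and shifted lattice rules are exact on infinite dimensional spaces. This paper asks whether such methods can also be combined safely.

Suppose that method $j$ has variance $\sigma_j^2$ and is run $n_j=\alpha_jn$ times, for $j=1,\dots,m$. Weighting the $m$ averages inversely to their variances gives the variance

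$$V^o=\Big(\sum_{j=1}^m \frac{n_j}{\sigma_j^2}\Big)^{-1}\le\min_j\frac{\sigma_j^2}{\alpha_jn}.\tag{1}$$

The right side is the bound of Owen and Zhou. The obstacle is that the $\sigma_j^2$ are unknown. A method whose variance comes from a rare event usually looks precise, while giving the wrong answer. Two methods can each return a constant on every run and still disagree.

We show that $V^o$ is nevertheless attainable, up to a second order term. Let the methods be unbiased quadrature rules with nonnegative weights that can be simulated conditionally on a node. Let $\bar L\ge\int|f|\,d\mu$, $0<\varepsilon\le1$ and $n_j\ge\varepsilon^{-2}$. We construct $\hat I$, using at most $(1+5\varepsilon)n$ calls on average, with

$$E(\hat I)=I,\qquad V(\hat I)\le(1+\varepsilon)^3V^o+C\,\frac{\bar L^2}{n^2}.\tag{2}$$

The constant $C$ depends only on $m$, $\varepsilon$ and $\min_j\alpha_j$. It does not depend on the dimension, the rules, their numbers of nodes, or the tails of their estimates.

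The idea comes from another part of Owen and Zhou's paper, the positivisation $f=f_+-f_-$. Estimating the parts separately gives up the cancellation that makes a rule accurate, a concern that led them to smooth the split. We use the split only to follow the cancellation. Each rule pairs positive mass with negative mass and leaves some mass unpaired. Alternating between the pairings of two rules produces paths, and a path leads from a routine outcome of one rule to the rare outcome that balances it. The paths have bounded total length, however rare those outcomes are.

Bound (2) has limitations. The budget counts calls, not nodes, and only the mean number of calls is controlled. The last term is negligible only when there are many replicates, so (2) says little about a handful of very large quasi-Monte Carlo samples. Our constant $C$ is large.

For independent importance samples, the theory has been developed by Tan (2004), He & Owen (2014) and Kondapaneni et al. (2019). There the ideal control variate estimate can have variance below $V^o$, and we do not claim to match it. Grittmann et al. (2019, 2021) show that the balance heuristic of Veach & Guibas (1995) can perform badly with stratified or correlated samples, and give heuristic repairs. Owen (2026) reviews the interaction of randomized quasi-Monte Carlo with other variance reductions.

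Estimated inverse variance weights go back to Graybill & Deal (1959), for normal data. Neufeld et al. (2014) allocate effort among unbiased estimates by bandit methods, under tail conditions on all of them. Owen & Zhou (2019) avoid estimating the weights by using a model for the variances. Nonnegative estimates admit lower confidence bounds without tail conditions (Mineiro 2022), but signed estimates do not (Bahadur & Savage 1956). We know of no earlier uniform bound like (2) for general rules and signed integrands.

Two of our tools are borrowed. Conditional simulation of an estimator underlies particle Gibbs sampling (Andrieu, Doucet & Holenstein 2010) and the meta-inference of Lew, Cusumano-Towner & Mansinghka (2022). Alternating between two sign reversing pairings is the involution principle of Garsia & Milne (1981).

Section 2 defines the rules. Section 3 shows that any list of them can be viewed as importance samplers for one common signed measure. Section 4 uses this to modify the rules so that their unbounded parts coincide. Section 5 estimates the weights and proves (2). Section 6 gives the lower bounds, and Section 7 gives examples.

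## 2 Randomized rules

Let $\mu$ be a $\sigma$-finite measure on a standard Borel space, and let $f$ be a real measurable function with $L=\int|f|\,d\mu<\infty$. A *rule* is a random measure $\xi=\sum_iw_i\delta_{x_i}$ with finitely many nodes, weights $w_i\ge0$, and $E(\xi)=\mu$. Its estimate of $I$ is $\xi(f)=\sum_iw_if(x_i)$. We have $m\ge2$ rules, with laws $P_j$. Under $P_j$ the estimate has mean $I$ and variance $\sigma_j^2\in[0,\infty]$.

### 2.1 Conditional calls

The Palm distributions $P_j^x$ of rule $j$ are defined by

$$\iint g(x,\xi)\,\xi(dx)\,P_j(d\xi)=\iint g(x,\xi)\,P_j^x(d\xi)\,\mu(dx)\tag{3}$$

for measurable $g\ge0$. They always exist (Kallenberg 2017, Chapter 6). For equal weights, $P_j^x$ is the law of the rule given that $x$ is one of its nodes. We make two computational assumptions.

**R-1** We can draw $\xi\sim P_j$. This is an *ordinary call*.

**R-2** Given $x$, we can draw $\xi\sim P_j^x$. This is a *conditional call* at $x$.

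A call includes evaluating $f$ at the nodes of $\xi$. Section 7 shows how to meet R-2 for standard rules.

### 2.2 Centering

Fix a number $c$, to be thought of as a guess at $I$. Adjoin a point $*$ to the space, with $\mu(\{*\})=1$ and $f(*)=-c$. Give every rule the extra node $*$, with weight 1. Then (3) still holds, with a conditional call at $*$ being an ordinary call.

In Sections 3 and 4 we work on this enlarged space. The symbols $I$, $L$ and $\sigma_j$ keep their original meanings. Put

$$D(\xi)=\xi(f),\qquad \lambda=|f|\mu,\qquad \Lambda=L+|c|.$$

Then $\lambda$ has total mass $\Lambda$, and

$$\int\operatorname{sign}(f)\,d\lambda=I-c,\qquad \int|D|\,dP_j\le\Lambda,\qquad S_j\equiv\int D^2dP_j=\sigma_j^2+(I-c)^2.$$

The sign of a point $x$ means that of $f(x)$, and the sign of a realization $\xi$ means that of $D(\xi)$.

## 3 Positivisation by matching

We will feed finite measures, not necessarily probabilities, into randomized procedures. The measure of an outcome is its probability integrated over the input. The *work* of a procedure is its expected number of calls, integrated in the same way.

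### 3.1 Matchings

A *matching* $\mathcal A$ is a randomized procedure, defined and almost surely finite for $\lambda$-almost every input $x$, that does one of two things. It returns a *partner* $x'$ of opposite sign, or it declares $x$ unmatched and returns a *record* $\rho$. We call $x$ the point of that record, and give $\rho$ the sign of $x$. We require that, when $x$ has measure $\lambda$, the measure of the matched pairs $(x,x')$ be symmetric.

Write $U_{\mathcal A}$ for the measure of the records, and $W_{\mathcal A}$ for the work, when $x$ has measure $\lambda$. By symmetry the matched points contribute nothing to the integral of the sign. Therefore

$$\int\operatorname{sign}(\rho)\,U_{\mathcal A}(d\rho)=I-c.\tag{4}$$

Each rule gives a matching $\mathcal A_j$. For a realization $\xi$, let $F_\pm=\xi(f_\pm)$, and let $\pi_\pm=f_\pm\xi/F_\pm$ when $F_\pm>0$. Given $x$ of sign $\pm$, draw $\xi\sim P_j^x$. With probability $\min(F_+,F_-)/F_\pm$ return a partner drawn from $\pi_\mp$. Otherwise return the record $(x,\xi)$.

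By (3), the pair $(x,\xi)$ has measure $P_j(d\xi)\,(F_+\pi_++F_-\pi_-)(dx)$. So the matched pairs have measure

$$\int\min(F_+,F_-)\,(\pi_+\otimes\pi_-+\pi_-\otimes\pi_+)\,dP_j,$$

which is symmetric, and the records have measure

$$U_{\mathcal A_j}(dx,d\xi)=|D(\xi)|\,P_j(d\xi)\,\pi_{\operatorname{sign}\xi}(dx).\tag{5}$$

The work is $\Lambda$.

### 3.2 Alternating walks

Let $\mathcal A$ and $\mathcal B$ be matchings. The *walk from $\mathcal A$* starts with an $\mathcal A$-record $\rho$, whose point is $x_0$. It applies $\mathcal B$ to $x_0$, then $\mathcal A$ to the partner $x_1$, then $\mathcal B$ to the next partner $x_2$, and so on, with fresh randomness each time. It stops when a point is declared unmatched, with record $\rho'$. We say that the walk *returns* if $\rho'$ is an $\mathcal A$-record, and *crosses* if $\rho'$ is a $\mathcal B$-record.

**Lemma 1** *Let $\rho$ have measure $U_{\mathcal A}$.*

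*(i) Almost every walk stops, and the work is at most $W_{\mathcal A}+W_{\mathcal B}$.*

*(ii) On returning walks, $\rho$ and $\rho'$ have opposite signs, and the measure of $(\rho,\rho')$ is symmetric.*

*(iii) On crossing walks, the signs agree. The measure of $(\rho,\rho')$ is the transpose of the corresponding measure for the walk from $\mathcal B$ started with $U_{\mathcal B}$.*

**Proof:** Let $K_{\mathcal A}g(x)=E[g(x');\,\mathcal A\text{ matches }x]$, and define $K_{\mathcal B}$ likewise. These operators preserve order and satisfy $K1\le1$. By symmetry they are self-adjoint for $\langle g,g'\rangle=\int gg'\,d\lambda$. In particular, an input with measure $g\lambda$ yields a partner with measure $(Kg)\lambda$.

The point $x_0$ has density $u=1-K_{\mathcal A}1$ with respect to $\lambda$. On the walks that reach them, $x_{2r}$ and $x_{2r+1}$ have densities $(K_{\mathcal A}K_{\mathcal B})^ru$ and $K_{\mathcal B}(K_{\mathcal A}K_{\mathcal B})^ru$. Let $g_r=\sum_{i\le r}(K_{\mathcal A}K_{\mathcal B})^iu$. Then $g_0\le1$, and $g_r\le1$ implies

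$$g_{r+1}=u+K_{\mathcal A}K_{\mathcal B}\,g_r\le u+K_{\mathcal A}1=1.$$

So the inputs to $\mathcal B$, summed over all steps, have measure at most $\lambda$. The same holds for $\mathcal A$, since $K_{\mathcal B}g_r\le1$. The number of steps thus has integral at most $2\Lambda$, and the work is at most $W_{\mathcal A}+W_{\mathcal B}$. This proves (i).

For a bounded function $\phi$ of records, let $\phi_{\mathcal A}(x)=E[\phi(\rho);\,\mathcal A\text{ leaves }x\text{ unmatched}]$, and define $\phi_{\mathcal B}$ likewise. The integrals of $\phi(\rho)\psi(\rho')$ over walks that return at $x_{2r+1}$, and over walks that cross at $x_{2r}$, are respectively

$$\langle\phi_{\mathcal A},(K_{\mathcal B}K_{\mathcal A})^rK_{\mathcal B}\,\psi_{\mathcal A}\rangle\qquad\text{and}\qquad\langle\phi_{\mathcal A},(K_{\mathcal B}K_{\mathcal A})^r\psi_{\mathcal B}\rangle.$$

The first is symmetric in $\phi$ and $\psi$. The second equals $\langle\psi_{\mathcal B},(K_{\mathcal A}K_{\mathcal B})^r\phi_{\mathcal A}\rangle$, the corresponding integral for the walk from $\mathcal B$. Sum over $r$. The statements about signs hold because each matched step reverses the sign. □

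### 3.3 General lists of rules

**Theorem 1** *There is a finite measure $\nu$ on tuples $(\xi_1,\dots,\xi_m)$, and for each $j$ a procedure called a trace, with the following properties. The trace takes a realization $\xi$ of rule $j$ with $D(\xi)\ne0$. It returns either a tuple with $\xi_j=\xi$, or a pair $(\xi,\xi')$ of realizations of rule $j$. When $\xi$ has measure $|D|P_j$:*

*(a) The tuples have measure $\nu$, whatever the value of $j$. The entries of a tuple share a nonzero sign $s$, and $\int s\,d\nu=I-c$.*

*(b) The pairs have a symmetric measure $\kappa_j$, and the members of a pair have opposite signs.*

*(c) Almost every trace stops, and the work is at most $m(m-1)\Lambda$.*

**Proof:** We define matchings $\mathcal G_1,\dots,\mathcal G_m$, starting with $\mathcal G_1=\mathcal A_1$. For $k\ge2$, $\mathcal G_k$ first applies $\mathcal A_k$ to $x$ and reports the partner if there is one. Otherwise it has an $\mathcal A_k$-record $\rho$, from which it runs the walk between $\mathcal A_k$ and $\mathcal G_{k-1}$. If the walk returns, the point of $\rho'$ is reported as the partner. If it crosses, $x$ is unmatched, with record $(\rho,\rho')$.

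By Lemma 1(i) and (ii), $\mathcal G_k$ is a matching and

$$W_{\mathcal G_k}\le\Lambda+(\Lambda+W_{\mathcal G_{k-1}}),\qquad\text{so that}\qquad W_{\mathcal G_k}\le(2k-1)\Lambda.$$

By Lemma 1(iii) and induction, a $\mathcal G_k$-record contains one realization of each of rules $1,\dots,k$, all with the sign of the record. Let $\nu$ be the measure of the tuple contained in a $\mathcal G_m$-record. Equation (4) gives $\int s\,d\nu=I-c$.

The trace from rule $j$ draws $x\sim\pi_{\operatorname{sign}\xi}$. By (5), $(x,\xi)$ has measure $U_{\mathcal A_j}$. If $j=1$, this is already a $\mathcal G_j$-record. If $j\ge2$, run the walk from $\mathcal A_j$ against $\mathcal G_{j-1}$. The crossing walks give $\mathcal G_j$-records with measure $U_{\mathcal G_j}$, by definition.

Next, for $k=j+1,\dots,m$, run the walk from the current $\mathcal G_{k-1}$-record against $\mathcal A_k$. By Lemma 1(iii), the two ends of the crossing walks form $\mathcal G_k$-records with measure exactly $U_{\mathcal G_k}$. If every walk crosses, return the final tuple. This proves (a).

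If some walk returns, stop there. Both of its end records contain a realization of rule $j$, and these are the pair. Lemma 1(ii), summed over the possible stages, proves (b).

Stage $k$ has work at most $\Lambda+W_{\mathcal G_{k-1}}\le(2k-2)\Lambda$. Summing over $2\le k\le m$ proves (c). □

Theorem 1 splits each rule into a part $\kappa_j$ that cancels and a part $\nu$ common to all the rules. On the common part, rule $j$ acts as an importance sampler with weight $|D(\xi_j)|$. The weights of all the rules can be read from one tuple, which is what multiple importance sampling requires.

## 4 Defensive estimates

Fix $c$, sample sizes $n_j\ge1$, a number $0<\varepsilon\le1$, and thresholds

$$t>0,\qquad T=2mt/\varepsilon.$$

Make $n_j$ independent ordinary calls of each rule $j$. The *size* of a realization of rule $j$ is $a=|D|/n_j$. Trace each draw independently with probability $p=\min(1,a/t)$, and let $R$ indicate that it was traced.

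Write $a_1,\dots,a_m$ for the sizes in a tuple, and $a,a'$ for those in a pair. For a tuple, put

$$\eta=\Big(\sum_j1/a_j\Big)^{-1},\qquad\beta_j=\eta/a_j.$$

The $\beta_j$ are the balance heuristic weights, and sum to one. Let $\Delta$ be the set of probability vectors in $\mathbb R^m$. By Cauchy–Schwarz,

$$\sum_ja_j\beta_j^2=\eta\le\sum_j\theta_j^2a_j\qquad\text{for all }\theta\in\Delta.\tag{6}$$

We now build a modified version of each rule $k$. A traced draw of rule $j$ receives the *share*

$$\omega^k=\begin{cases}\beta_j,&\text{for a tuple with }\eta>t\text{ or }a_k>T,\\ \delta_{jk},&\text{for any other tuple},\\ \delta_{jk}\,1_{a\le T,\ a'\le T},&\text{for a pair},\end{cases}$$

where $\delta_{jk}$ is the Kronecker delta. A draw with sign $s$ contributes

$$X^k=s\,a\Big(\delta_{jk}+\frac Rp\,(\omega^k-\delta_{jk})\Big),\tag{7}$$

or zero if $a=0$. The share is not needed when $R=0$. For $\theta\in\Delta$, the estimate is

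$$Z_\theta=c+\sum_{\text{draws}}\ \sum_{k=1}^m\theta_kX^k.$$

With no tracing, this would be the average of the $m$ sample means with weights $\theta$.

Call a draw *exceptional* if its trace gives a tuple with $\eta>t$. Then $a\ge\eta>t$, so $p=1$ and $X^k=s\eta$ for every $k$. Let $B$ be the vector $(X^1,\dots,X^m)'$ for a draw that is not exceptional, and zero for one that is. With $E_j$ denoting expectation for a draw of rule $j$, define

$$Q=\sum_jn_jE_j(BB'),\qquad h=\int\eta\,1_{\eta>t}\,d\nu.$$

Below, $0\cdot\infty=0$.

**Proposition 1** *For every $\theta\in\Delta$:*

*(a) $E(Z_\theta)=I$ and $E|Z_\theta-c|\le\Lambda$.*

*(b) $\|B\|^2\le2T^2$ and $Q_{kk}\le T\Lambda$.*

*(c) We have $h\le\sum_j\theta_j^2S_j/n_j$, and*

$$V(Z_\theta)\le\theta'Q\theta+h\le(1+\varepsilon)\sum_j\theta_j^2S_j/n_j.\tag{8}$$

*(d) The traces use at most $m^3\Lambda/t$ calls on average.*

**Proof:** For the analysis, imagine that every draw with $a>0$ has a trace, independent of $R$ given the draw. Since $n_ja=|D|$, Theorem 1 gives

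$$n_jE_j(a\,g)=\int g\,d\nu+\int g\,d\kappa_j\tag{9}$$

for any nonnegative or bounded function $g$ of the draw and the outcome of its trace. In particular, $\nu$ and $\kappa_j$ have combined mass at most $\Lambda$, and

$$\int a_j\,d\nu+\int a\,d\kappa_j=S_j/n_j.\tag{10}$$

*Part (a).* It suffices to treat one coordinate $k$. Averaging (7) over $R$ gives $sa\omega^k$. On a tuple, the shares $\omega^k$ of its $m$ entries sum to one. On pairs, $\int s\,1_{a\le T,a'\le T}\,d\kappa_k=0$, because interchanging the members reverses $s$. By (9), the contributions have total mean $\int s\,d\nu=I-c$.

Next we bound their absolute values. On a tuple $sX^k\ge0$. This is clear when $p=1$ or $j\ne k$. When $j=k$ and $a<t$, we have $\eta\le t$ and $a_k\le T$, so $\omega^k=1$ and $X^k=sa$. Tuples therefore contribute the mass of $\nu$ to $\sum_jn_jE_j|X^k|$.

On a pair, $X^k=0$ unless $j=k$. In that case the mean of $|X^k|/a$ over $R$ is at most $1_{a\le T}+1_{a'>T}$. By symmetry this integrates to the mass of $\kappa_k$. Hence

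$$\sum_jn_jE_j|X^k|\le\Lambda.\tag{11}$$

*Part (b).* Consider a draw of rule $j$ that is not exceptional. If $a\ge t$, then $|X^k|=a\omega^k$. This is either at most $\delta_{jk}T$, or equal to $a\beta_j=\eta\le t$. If $a<t$, then $|X^j|$ is $a$ or $t-a$, and $|X^k|=Rt\omega^k\le t$ for $k\ne j$. Thus $|B_j|\le T$ and the other coordinates are at most $t$ in absolute value. So $\|B\|^2\le T^2+mt^2\le2T^2$, and (11) gives $Q_{kk}\le T\Lambda$.

*Part (c).* The bound on $h$ follows from (6) and (10).

Let $X=\sum_k\theta_kX^k$. The draws are independent, so $V(Z_\theta)\le\sum_jn_jE_j(X^2)$. By (9), exceptional draws contribute $\sum_j\int(\eta^2/a_j)1_{\eta>t}\,d\nu=h$ to this sum. The others contribute $\theta'Q\theta$.

For the second inequality in (8), let $\omega_j=\sum_k\theta_k\omega^k$ be the combined share of a draw of rule $j$. The mean of $X^2$ over $R$ is $a$ times

$$a\,\omega_j^2+(t-a)_+(\omega_j-\theta_j)^2.\tag{12}$$

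By (9), we must integrate (12) over pairs and tuples, and sum over $j$.

On a pair, (12) is at most $\theta_j^2(a1_{a\le T}+t1_{a'>T})$. By symmetry and $t\le T$, its integral is at most $\theta_j^2\int a\,d\kappa_j$.

On a tuple with $\eta>t$, every $a_j$ exceeds $t$. The sum of (12) over $j$ is $\eta$, which is at most $\sum_j\theta_j^2a_j$ by (6).

On a tuple with $\eta\le t$, put $\gamma=\sum_{k:\,a_k>T}\theta_k$. Then $\omega_j=\theta_j1_{a_j\le T}+\gamma\beta_j$. Using $a_j\beta_j=\eta$,

$$\sum_ja_j\omega_j^2=\sum_{a_j\le T}\theta_j^2a_j+(2\gamma-\gamma^2)\eta,\qquad\sum_j(t-a_j)_+(\omega_j-\theta_j)^2\le\gamma^2t.$$

Now $2\gamma\eta\le\varepsilon\eta+\gamma^2t/\varepsilon$. Also, by Cauchy–Schwarz,

$$\gamma^2t/\varepsilon+\gamma^2t\le\frac{2\gamma^2t}{\varepsilon}=\frac{T\gamma^2}{m}\le\sum_{a_j>T}\theta_j^2a_j.$$

So the sum of (12) over $j$ is at most $\sum_j\theta_j^2a_j+\varepsilon\eta$. By (6) this is at most $(1+\varepsilon)\sum_j\theta_j^2a_j$. Adding the three cases and using (10) proves (8).

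*Part (d).* Since $p\le a/t$, equation (9) and Theorem 1(c) bound the expected calls in traces from rule $j$ by $m(m-1)\Lambda/t$. Sum over $j$. □

The term $h$ may come from events too rare to observe, but it is the same for every $\theta$. The part of the bound that depends on $\theta$ involves only the bounded vector $B$, and so can be estimated reliably.

## 5 Estimating the weights

Let $r_j=\lceil\varepsilon n_j\rceil$. The method has three stages, each with fresh randomness and the same $t$ and $\varepsilon$.

1. *Center.* Run Section 4 with center $0$, sample sizes $r_j$ and $\theta=(1,0,\dots,0)'$. Call the result $c$.
2. *Weights.* Using center $c$, make $r_j$ draws of each rule $j$ and process them as in Section 4, with sizes $|D|/n_j$. Form
$$\hat Q=\sum_j\frac{n_j}{r_j}\sum_{\text{draws of rule }j}BB'.$$
Let $\hat\theta$ minimize $\theta'\hat Q\theta$ over $\Delta$, taking the minimizer of least norm.
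3. *Estimate.* Run Section 4 with center $c$ and sample sizes $n_j$. Report $\hat I=Z_{\hat\theta}$.

Recall that $V^o=\min_{\theta\in\Delta}\sum_j\theta_j^2\sigma_j^2/n_j$, which is the quantity in (1).

**Theorem 2** *Let $m\ge2$ rules satisfy R-1 and R-2, and let $L=\int|f|\,d\mu<\infty$. Let $t>0$, $0<\varepsilon\le1$ and $n_0=\min_jn_j\ge\varepsilon^{-2}$. Then $E(\hat I)=I$ and*

$$V(\hat I)\le(1+\varepsilon)^3V^o+\frac{6L^2}{\varepsilon n_0^2}+\frac{24\,m^2t^2\log(m+1)}{\varepsilon^4}.\tag{13}$$

*The method makes at most $(1+4\varepsilon)n_j$ initial calls of rule $j$. Its traces make at most $5m^3L/t$ further calls on average.*

**Proof:** By Proposition 1(a), $E|c|\le L$. Hence $E(\Lambda)\le2L$ in stages 2 and 3, and $\hat I$ is integrable. Given the first two stages, $\hat I$ has mean $I$.

We have $r_j\le\min(n_j,2\varepsilon n_j)$, which gives the count of initial calls. By Proposition 1(d), the traces in the three stages use on average at most $m^3(L+2L+2L)/t$ calls.

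Suppose that $V^o<\infty$, since otherwise we are done. Let $\theta^o\in\Delta$ attain $V^o$. In stage 1, Proposition 1(b) and (c) give

$$E(c-I)^2\le TL+\sum_j\frac{(\theta_j^o)^2(\sigma_j^2+I^2)}{r_j}\le TL+\frac{V^o+L^2/n_0}{\varepsilon}.\tag{14}$$

Now condition on $c$. The matrix $\hat Q$ has mean $Q$. It is a sum of independent positive semidefinite matrices $M_i$, each of norm at most $b=2T^2/\varepsilon$.

We use the following consequence of Lieb's theorem (Tropp 2012, Corollary 3.3, applied repeatedly). If $H$ is a fixed symmetric matrix and the $Y_i$ are independent bounded symmetric matrices, then

$$E\operatorname{tr}\exp\Big(H+\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log Ee^{Y_i}\Big).$$

Put $\varepsilon'=1-e^{-\varepsilon}$, so that $\varepsilon'\ge\varepsilon/(1+\varepsilon)$. Take $Y_i=-\varepsilon M_i/b$ and $H=\varepsilon'Q/b$. The scalar inequalities $e^{-\varepsilon y}\le1-\varepsilon'y$ on $[0,1]$ and $\log y\le y-1$ give $\log Ee^{Y_i}\preceq-\varepsilon'E(M_i)/b$. Therefore

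$$E\operatorname{tr}\exp\big((\varepsilon'Q-\varepsilon\hat Q)/b\big)\le m.$$

Let $\ell$ be the positive part of the largest eigenvalue of $(\varepsilon'Q-\varepsilon\hat Q)/b$. Then $E(e^\ell)\le m+1$, so $E(\ell)\le\log(m+1)$. Since $\|\hat\theta\|\le1$,

$$\varepsilon'\,\hat\theta'Q\hat\theta\le\varepsilon\,\hat\theta'\hat Q\hat\theta+b\ell\le\varepsilon\,(\theta^o)'\hat Q\theta^o+b\ell.$$

Taking expectations,

$$E(\hat\theta'Q\hat\theta\mid c)\le(1+\varepsilon)(\theta^o)'Q\theta^o+\frac{4T^2\log(m+1)}{\varepsilon^2}.$$

Apply the first inequality of (8) at $\hat\theta$, and the second at $\theta^o$. This gives

$$E\big((\hat I-I)^2\mid c\big)\le(1+\varepsilon)^2\Big(V^o+\frac{(c-I)^2}{n_0}\Big)+\frac{4T^2\log(m+1)}{\varepsilon^2}.$$

Finally, average over $c$ using (14). The terms in $V^o$ total at most $(1+\varepsilon)^3V^o$, because $1/(\varepsilon n_0)\le\varepsilon$. For the rest, use $(1+\varepsilon)^2\le4$ and $4TL/n_0\le2T^2+2L^2/n_0^2$. They total at most $6L^2/(\varepsilon n_0^2)+6T^2\log(m+1)/\varepsilon^2$. Substituting $T=2mt/\varepsilon$ gives (13). □

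Theorem 2 holds for every $t$, which only trades calls against the last term of (13). A bound $\bar L\ge L$ lets us fix the budget. Take $n=\sum_jn_j$, $\alpha_j=n_j/n$ and $t=5m^3\bar L/(\varepsilon n)$. The expected number of calls is then at most $(1+5\varepsilon)n$, and (2) holds with

$$C=\frac{6}{\varepsilon\min_j\alpha_j^2}+\frac{600\,m^8\log(m+1)}{\varepsilon^6}.$$

If all the rules are exact for some known function, such as a constant, one can subtract it from $f$ first. This may reduce $L$ and leaves the $\sigma_j$ unchanged.

## 6 Lower bounds

In this section $\mu$ is Lebesgue measure on $[0,1)$. The methods considered may be biased and nonlinear.

### 6.1 Nodes chosen in advance

Mixture sampling with fitted control variates chooses its nodes without looking at $f$, whereas our traces depend on $f$. The next theorem shows that such dependence is necessary, even for two simple rules that are completely known.

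**Theorem 3** *Let $k\ge2$. Let the two rules be the equal weight rules with $k$ and $k+1$ equally spaced nodes, each shifted uniformly modulo 1. Let $1\le N\le k(k+1)/2$. Suppose that $\hat I$ is a possibly randomized function of the values of $f$ at $N$ points chosen independently of $f$. Then there is a step function $f$ with*

$$\min(\sigma_1,\sigma_2)=0,\qquad\|f\|_1\le2,\qquad\|f\|_2\le2\sqrt N,$$

*for which $\Pr(|\hat I-I|\ge1/2)\ge1/4$.*

**Proof:** Divide $[0,1)$ into $M=k(k+1)$ equal cells. Let $S$ be the union of $q=\lfloor M/(2N)\rfloor$ of them, chosen uniformly at random. Put $g=(M/q)1_S$, so that $\int g=1$ and $\|g\|_2^2=M/q\le4N$. Let $\bar g$ be the average of $g$ over shifts by multiples of $1/k$, and set

$$f_0=g-\bar g,\qquad f_1=-\bar g.$$

The first rule gives $0=\int f_0$ on $f_0$, for every shift. Since $k$ and $k+1$ are coprime, the second rule applied to $\bar g$ averages $g$ over all $M$ cells. So it gives $-1=\int f_1$ on $f_1$, for every shift. Both functions satisfy the norm bounds, because averaging is an $L^1$ contraction and an orthogonal projection in $L^2$.

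The two functions agree outside $S$. The points miss $S$ with probability at least $1-Nq/M\ge1/2$. On that event $\hat I$ is the same for both functions, and so errs by at least $1/2$ for one of them. Averaging over $S$ and the two functions completes the proof. □

The error here is at least $\|f\|_2/(4\sqrt N)$, the order of plain Monte Carlo, although one of the rules is exact. The theorem also covers any method that uses only ordinary calls and makes at most $k/4$ of them. Such a method learns no more than it would from $\lfloor k/4\rfloor$ calls of each rule. In contrast, (2) gives mean squared error $O(n^{-2})$ for these integrands, uniformly in $k$.

### 6.2 The second order term

**Theorem 4** *Consider a method that has access to $f$ and to two rules only by evaluating $f$ and by making ordinary or conditional calls, at points that it may choose adaptively. Suppose that it uses on average at most $n$ such operations whenever $\|f\|_1\le2$, where $n$ is a positive integer. Then there are two rules and an integrand $f\ge0$, with $\|f\|_1\le2$ and $\min(\sigma_1,\sigma_2)=0$, for which*

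$$\Pr\big(|\hat I-I|\ge1/(64n)\big)\ge1/4.$$

**Proof:** Let $\delta=1/(32n)$, and let $S$ be one of $32n$ equal cells, chosen uniformly at random. Rule 1 has one uniform node, with weight 1. Rule 2 has one node $x$ from the density $p=1-\delta+1_S$, with weight $1/p(x)$. We generate $x$ uniformly on $S$ with probability $\delta$, and uniformly on $[0,1)$ otherwise. Rule 1 is exact for $f_0=1$, and rule 2 is exact for $f_1=p/(1-\delta)$. The two integrals differ by more than $\delta$.

Define a reference run in which every value of $f$ is 1, every ordinary call returns a uniform node, and the two rules report weights $1$ and $1/(1-\delta)$. This run does not depend on $S$. Couple it with the runs on $f_0$ and $f_1$. They agree until a point lies in $S$, or rule 2 takes its branch of probability $\delta$. The chance of this within $4n$ operations is at most $8n\delta=1/4$.

By Markov's inequality, the run on $f_0$ exceeds $4n$ operations with probability at most $1/4$. So with probability at least $1/2$, the runs on $f_0$ and $f_1$ give the same answer. That answer errs by at least $\delta/2$ for one of them. Average over $S$ and the two integrands. □

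Thus the power of $n$ in the last term of (2) cannot be improved by any method with the same access as ours. Theorem 4 does not apply to methods that exploit an explicit description of particular rules.

## 7 Examples

### 7.1 Conditional calls for standard rules

Let $U_1,\dots,U_k$ each be uniform on $(0,1)^d$, with any dependence. Let $\Psi$ be an invertible map carrying the uniform distribution to a positive density $p$. The rule with nodes $\Psi(U_i)$ and weights $1/(k\,p(\Psi(U_i)))$ is unbiased for Lebesgue measure. A change of variables shows that (3) is satisfied by choosing $i$ uniformly and drawing the points conditionally on $U_i=u$, where $u=\Psi^{-1}(x)$.

For ordinary importance sampling, $k=1$ and there is nothing more to draw. For antithetic sampling, the other point is $1-u$. For a shifted lattice, a digitally shifted net or a net with nested uniform scrambling, the joint law is invariant under a group of shifts acting transitively on the cube. One draws an ordinary sample and shifts it so that $U_i$ lands on $u$.

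In each case a conditional call costs one ordinary call and one inversion of $\Psi$. Different rules in the list may use different point sets and different maps.

A particle filter with multinomial resampling is a rule for the unnormalized path measure. Its nodes are the final paths, and its weights are the normalized particle weights times the estimated normalizing constant. The conditional call is the conditional particle filter of Andrieu et al. (2010).

### 7.2 A walk that finds a rare outcome

Take the rules of Theorem 3 and the integrand $f_0$, with $S$ a single cell and center $c=0$. Rule 1 always returns the correct value 0. Rule 2 returns $-1$ with probability $1-1/k$, and $k-1$ with probability $1/k$. With far fewer than $k$ ordinary calls, both rules will usually appear to have zero variance.

Now trace a draw of rule 2 that returned $-1$. It has exactly one node where $f_0\ne0$. The conditional call of rule 1 at that node has exactly one positive node, which lies in $S$ and becomes the partner. The conditional call of rule 2 there returns $k-1$, and the walk stops. Two calls have found the outcome that cancels the misleading value, however large $k$ is.
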